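\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\sG}{\mathsf G}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\Cert}{\mathsf{Cert}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dv}{div}

\title{Identifying Bistability from Sparse Data:\\ An Unbounded Gap Between Posterior Probability\\ and Enclosure Confidence}
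\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batko, Gameiro, Hung, Kalies, Mischaikow and Vieira identify dynamics by enclosing the graph of a Gaussian process surrogate, and report the posterior probability of the enclosure as their confidence. We show that in the plane this can require arbitrarily more data than the surrogate itself does. For every $M$ and $\delta>0$ we give a bistable map of a square, and a squared exponential kernel with a large length scale, with the following property. With high probability, $36$ random noise-free observations give bistability posterior probability at least $1-\delta$, yet after $M$ further observations, placed anywhere, no enclosure certifies bistability with confidence above $\delta$. The same holds for every method that names two fixed trapping regions. For a single fixed kernel the gap is from $N$ to $\exp((1-o(1))\sqrt N)$ observations. In both cases we determine, up to a constant factor, how many further observations an enclosure needs. A superpolynomial gap persists with noisy data, and a polynomial one for Mat\'ern kernels of high smoothness. Kernel parameters are prescribed throughout, not estimated.
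\end{abstract}

\section{Introduction}

We exhibit dynamics that a statistical surrogate model establishes from very few data points, but that no enclosure of the model can certify until far more data has been collected.

The setting is that of Batko, Gameiro, Hung, Kalies, Mischaikow and Vieira \cite{BGH}. An unknown map $f\colon X\to X$ is observed at $N$ points, giving a data set $\cT$. Their procedure has three steps.
\begin{description}
\item[Step 1.] Condition a Gaussian process (GP) on $\cT$ to obtain a random map $g$.
\item[Step 2.] Choose a union of cells $G\subset X\times X$, and use Conley theory to find dynamics common to all maps $h$ whose graph $\sG(h)$ lies in $G$.
\item[Step 3.] Among the sets $G$ that yield this dynamics, make the confidence $\PP(\sG(g)\subset G)$ as large as possible.
\end{description}
The confidence is a lower bound for the probability that $g$ has the dynamics in question. By \cite[Theorem 4.1]{BGH}, enough data yields thin enclosures of high confidence. The concluding section of that paper asks how the dynamics, the amount of data and the confidence are related in higher dimensions.

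Two questions arise. How much data does an enclosure need when {\bf Step 3} is solved optimally and the data is placed optimally? And is this comparable to the amount that the surrogate needs? We answer both for an explicit family of planar maps and for bistability, the first example in \cite{BGH}. The family has a small parameter $\lambda$. For noise-free data and a squared exponential kernel with prescribed parameters, Theorem~\ref{thm:main} gives the following.
\begin{enumerate}
\item Bistability has posterior probability at least $1-\lambda$ after $\lceil\log^2(1/\lambda)\rceil$ random observations. If the length scale is a suitable power of $1/\lambda$, then $36$ observations suffice.
\item In either case, the number of further observations needed before some enclosure certifies bistability with confidence above $\lambda$ has exact order $1/(\lambda\log(1/\lambda))$.
\end{enumerate}
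Both statements hold with probability tending to one as $\lambda\to0$. Thus no function of the first sample size bounds the second. The cause is an exchange of quantifiers: nearly every sample path has two trapping regions, but no two regions are trapping for more than a negligible fraction of the sample paths. The loss disappears in our example if the real confidence band is replaced by a band over a complex domain.

The closest earlier work is that of Mischaikow and Thieme \cite{MT}. For a conditioned Wiener process on an interval, they compute the exact probability that a fixed lattice of sets consists of attracting blocks. Our lower bound applies even to such an exact probability. The rate at which Morse graphs converge with the data is raised as an open question in \cite{V}, and recovery from sufficient data by machine learning is treated in \cite{GGM}. The sample complexity lower bounds of \cite{LTSM} for reachable sets hold for all estimators, and so do not compare a certificate with the information in the data. We know of no earlier separation of the kind proved here.

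The dynamical mechanism is classical. It is the delayed loss of stability analyzed by Neishtadt \cite{N} and, for period doubling, by Baesens \cite{B}. Its sensitivity to noise is also well known \cite{BG}. Lemma~\ref{lem:curve} is a version of Neishtadt's iteration. Our variance estimates use standard techniques of kernel interpolation \cite{MN,W,KO}. What we add is a map whose bistability depends entirely on the delay, and the resulting bound on all pairs of trapping regions at once.

Sections~\ref{sec:gp} and~\ref{sec:encl} contain the background and the example. The main theorem is in Section~\ref{sec:main}. Section~\ref{sec:dyn} analyzes the dynamics, and Section~\ref{sec:G} constructs the enclosure that matches the lower bound.

\section{Gaussian Process Surrogates}
\label{sec:gp}

Throughout, $X=[-21,21]^2$ and points are written $z=(x,y)$. The prior has two independent centered components with kernel $k$ and reproducing kernel Hilbert space $\cH$. The data $\cT$ consists of the values of $f$ at \emph{sites} $z_1,\dots,z_N\in X$, each coordinate with independent Gaussian noise of known variance $\tau^2\geq0$. We write $g=(g_1,g_2)$ for the posterior process and $\PP$ for its law. Its components are independent.

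For a bounded linear functional $\ell$ on $\cH$, the posterior variance of $\ell(g_i)$ is
\begin{equation}\label{eq:var}
\sigma(\ell)^2=\min_{w\in\R^N}\Big\{\Big\|\ell-\sum_n w_n\delta_{z_n}\Big\|_{\cH^*}^2+\tau^2|w|^2\Big\},
\end{equation}
and the posterior mean applies the minimizing weights to the observations; see \cite{KHSS}. Adding sites does not increase $\sigma(\ell)$. We abbreviate $\sigma(z)=\sigma(\delta_z)$. If $\tau=0$, duality gives
\begin{equation}\label{eq:dual}
\sigma(\ell)=\sup\{\ell(v)\mid \|v\|_\cH\leq1,\ v(z_1)=\dots=v(z_N)=0\}.
\end{equation}
If $f_i\in\cH$, the posterior mean has bias at most $\|f_i\|_\cH\,\sigma(\ell)$ and noise variance at most $\sigma(\ell)^2$. Hence, with $\EE$ denoting expectation over both the noise and the posterior,
\begin{equation}\label{eq:mse}
\EE\,|\ell(g_i-f_i)|^2\leq(2+\|f_i\|_\cH^2)\,\sigma(\ell)^2 .
\end{equation}

We use two types of kernel. For the Mat\'ern kernel of smoothness $\nu$, the space $\cH$ is the Sobolev space $H^{\nu+1}(\R^2)$ with an equivalent norm. The squared exponential kernel is
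\[
k_\theta(z,z')=\theta\exp(-|z-z'|^2/\theta),\qquad\theta\geq1 .
\]
Set $\zeta=z/\sqrt\theta$. Expanding $e^{2\zeta\cdot\zeta'}$ shows that $\cH$ has the orthonormal basis
\begin{equation}\label{eq:basis}
\sqrt\theta\,e^{-\zeta_1^2-\zeta_2^2}\,(2^{|\alpha|}/\alpha!)^{1/2}\,\zeta^\alpha,\qquad\alpha\in\mathbb N_0^2 .
\end{equation}
On the span of the elements with $|\alpha|<n$, multiplication by $\zeta_i$ has norm at most $\sqrt{n/2}$. By Cauchy--Schwarz, every $v\in\cH$ is entire and
\begin{equation}\label{eq:growth}
|v(z)|\leq\sqrt\theta\,e^{2|z|^2/\theta}\,\|v\|_\cH,\qquad z\in\C^2 .
\end{equation}

Finally, we recall a lemma of Madych and Nelson \cite[Lemma 1]{MN}. There are absolute constants $A\in\mathbb N$ and $A'$ with the following property. If a square $Z$ is divided into $(Am)^2$ congruent squares and $Y$ contains a point from each, then every polynomial $P$ of degree at most $m$ satisfies
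\begin{equation}\label{eq:MN}
\sup_Z|P|\leq e^{A'm}\max_Y|P| .
\end{equation}

\section{Enclosures and the Characterization of Bistability}
\label{sec:encl}

A compact set $B\subset X$ is an \emph{attracting block} for $h$ if $h(B)\subset\Int B$. A continuous map $h$ is \emph{bistable} if $h(X)\subset X$ and $h$ has two disjoint nonempty attracting blocks. A \emph{trapping pair} for $h$ is a pair of disjoint compact sets $B_1,B_2\subset X$ of positive area with $h(B_i)\subset B_i$. We compare
\[
\Post(\cT):=\PP(g\text{ is bistable}),\qquad
\Cert(\cT):=\sup_{B_1,B_2}\PP\big((B_1,B_2)\text{ is a trapping pair for }g\big).
\]

Following \cite{BGH}, let $\cX$ be a cell complex on $X$ and let $\cF$ be a multivalued map on its two-dimensional cells. An \emph{enclosure} is a set $G=\bigcup_\xi|\xi|\times|\cF(\xi)|$ with nonempty contractible fibers. It \emph{certifies bistability} if there are nonempty collections $\cA_1,\cA_2$ of two-dimensional cells with $\cF(\cA_i)\subset\cA_i$ and $|\cA_1|\cap|\cA_2|=\emptyset$. If $h$ is continuous and $\sG(h)\subset G$, then $h$ maps the interior of $|\xi|$, and hence all of $|\xi|$, into $|\cF(\xi)|$. Thus $(|\cA_1|,|\cA_2|)$ is a trapping pair for $h$, and
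\begin{equation}\label{eq:cert}
\PP(\sG(g)\subset G)\leq\Cert(\cT)\quad\text{for every enclosure $G$ that certifies bistability.}
\end{equation}

From now on $\lambda>0$ is sufficiently small and $\Lambda=\log(1/\lambda)$. The positive constants $c,C$, and those in $O(\cdot)$, may depend on $\tau$ and on the smoothness parameters $\nu,r$, but on nothing else.

\begin{ex}\label{ex:F}
Let $\rho=x^2+y^2$ and $\psi=(\rho-1)(25-\rho)$. Define a polynomial vector field $V$ of degree $7$ by
\[
V_1=\lambda\Big(1-\frac x{20}\Big)-y^2+xy^2\psi,\qquad V_2=yQ,\quad\text{where } Q=x+(y^2-\lambda)\psi .
\]
It commutes with the reflection $R(x,y)=(x,-y)$. For $0<\eta\leq\lambda^6$ set
\[
F(z)=R\big(z+\eta V(z)\big).
\]
The intuition is as follows. Orbits drift slowly to the right along the invariant axis $y=0$, and the transverse multiplier $-(1+\eta Q)$ passes through $-1$ near $x=0$. An orbit that is exponentially close to the axis at that moment leaves it late and returns to it along a large arc. An orbit that leaves early falls into the period-two sink $(0,\pm\sqrt\lambda)$.
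\end{ex}

We measure perturbations of $F$ in one of two norms $\|\cdot\|_*$.
\begin{itemize}
\item In the \emph{analytic setting}, maps are entire and real on $\R^2$, and $\|\cdot\|_*$ is the supremum norm on $\Omega=\{|x|,|y|\leq22\}\subset\C^2$.
\item In the \emph{smooth setting}, $r\geq1$ is an integer, $\|\cdot\|_*$ is the norm of $C^{r+1}(X)$, and $\eta=e^{-5/(r\lambda)}$.
\end{itemize}
In both settings let
\[
\cU:=\{h\mid\|h-F\|_*\leq\eta\lambda^7\},\qquad\omega:=e^{-1/(8\lambda)} .
\]
The next proposition, proved in Section~\ref{sec:dyn}, says that bistability holds throughout $\cU$, but that one member of every trapping pair passes through an exponentially thin neck.

\begin{prop}\label{prop:dyn}
Let $\lambda$ be sufficiently small and $h\in\cU$. Then $h$ is bistable. Moreover, there is a continuous function $u\colon[-1,1]\to\R$ such that every trapping pair for $h$ has a member $B$ with the following properties.
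\begin{enumerate}
\item[(i)] If $z=(x,y)\in B$ and $|z|\leq0.4$, then $|y-u(x)|<\omega$.
\item[(ii)] Every closed subinterval of $[1/8,1/4]$ of length $2\eta\lambda$ contains the abscissa of a point $z\in B$ with $|z|\leq0.26$.
\end{enumerate}
\end{prop}

\section{Probabilistic Bounds}
\label{sec:main}

We consider four cases. In the table, $c_0>0$ is a small absolute constant. In case (d), $\nu\geq500$ is fixed and $r=\lfloor\nu/2\rfloor-2$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{clllll}
case & kernel & noise & $\eta$ & $N_0$ & $M$\\ \hline
(a) & $k_\theta$, $\theta=\lambda^{-22}$ & $\tau=0$ & $\lambda^{66}$ & $36$ & $c_0/(\lambda\Lambda)$\\
(b) & $k_\theta$, $\theta=1$ & $\tau=0$ & $\lambda^{6}$ & $\lceil\Lambda^2\rceil$ & $c_0/(\lambda\Lambda)$\\
(c) & $k_\theta$, $\theta=1$ & $\tau>0$ fixed & $\lambda^{6}$ & $\lceil\lambda^{-33}\rceil$ & $e^{1/(5\lambda)}$\\
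(d) & Mat\'ern-$\nu$ & $\tau=0$ & $e^{-5/(r\lambda)}$ & $\lceil e^{13/(r^2\lambda)}\rceil$ & $e^{1/(9\nu\lambda)}$
\end{tabular}
\end{center}
Cases (a)--(c) use the analytic setting, and the data is generated by
\begin{equation}\label{eq:f}
f(z)=F(z)\,e^{-\rho/\theta}\sum_{0\leq j\leq\Lambda}\frac{(\rho/\theta)^j}{j!} .
\end{equation}
Case (d) uses the smooth setting, and $f$ is $F$ times a fixed smooth cutoff equal to $1$ on $X$.

\begin{thm}\label{thm:main}
In each of the four cases $f$ is bistable for small $\lambda$. Let the first $N_0$ sites be i.i.d.\ uniform on $X$. Let any further sites be arbitrary; they may depend on $f$ and on the first sites, but not on the noise. With probability tending to $1$ as $\lambda\to0$, the following statements hold for the resulting data set $\cT$ of size $N\geq N_0$.
\begin{enumerate}
\item $\Post(\cT)\geq1-\lambda$.
\item If $N\leq M$, then $\Cert(\cT)\leq\lambda$. In particular, every enclosure that certifies bistability has confidence at most $\lambda$.
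\item In cases (a) and (b), if the sites include $\lceil13/(\lambda\Lambda)\rceil$ distinct points of $[-1,1]\times\{0\}$, then some enclosure certifies bistability with confidence at least $1-\lambda$.
\end{enumerate}
\end{thm}

\begin{rem}
In case (a), $N_0$ is fixed while $M\to\infty$. In cases (b), (c) and (d), respectively,
\[
M=e^{(1-o(1))\sqrt{N_0}},\qquad M=e^{(1/5-o(1))N_0^{1/33}},\qquad M=N_0^{\,r^2/(117\nu)-o(1)} .
\]
The number $r^2/(117\nu)$ exceeds $1$ and grows linearly in $\nu$. After rescaling phase space by $\sqrt\theta$, case (a) uses the fixed kernel $k_1$ on a small square.
\end{rem}

The proof uses three lemmas. The first places $f$ in $\cU$, the second places the posterior in $\cU$, and the third shows that the posterior is still much wider than the neck.

\begin{lem}\label{lem:f}
We have $\|f_i\|_\cH\leq C\Lambda^5$ and $\|f-F\|_*\leq\eta\lambda^7/4$.
\end{lem}

\begin{proof}
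Case (d) is clear. In the other cases, $\|f-F\|_*\leq C^\Lambda/\lfloor\Lambda\rfloor!$, which is smaller than every power of $\lambda$. In the basis \eqref{eq:basis}, the function $\sqrt\theta e^{-\rho/\theta}\sum_{j\leq\Lambda}(\rho/\theta)^j/j!$ has nonzero coefficients only at $\alpha=(2i,2j)$ with $i+j\leq\Lambda$. Their squares are $\binom{2i}i\binom{2j}j4^{-i-j}\leq1$, so its norm is at most $\Lambda+1$. We obtain $f_i$ on multiplying it by $F_i(\sqrt\theta\zeta)/\sqrt\theta$. This is a polynomial in $\zeta$ of degree $7$, and its coefficients are bounded because $\eta\theta^3\leq1$. The multiplication increases the norm by a factor of at most $C\Lambda^{7/2}$.
\end{proof}

\begin{lem}\label{lem:upper}
With probability tending to $1$, $\PP(g\notin\cU)\leq\lambda^2$.
\end{lem}

\begin{proof}
In cases (a)--(c), let $\ell$ range over the real and imaginary parts of evaluation at points of $\Omega'=\{|x|,|y|\leq23\}\subset\C^2$. In case (d), let it range over the partial derivatives of order at most $r+3$ at points of $X$. We claim that, with probability tending to $1$, the first $N_0$ sites give
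\begin{equation}\label{eq:small}
\sup_\ell\sigma(\ell)\leq\eta\lambda^{10}.
\end{equation}
The bound then persists when sites are added. The norm $\|\cdot\|_*$ is dominated by the norm of $L^2(\Omega')$ in the analytic setting, and by that of $H^{r+3}(X)$ in the smooth setting. So \eqref{eq:mse} and Lemma~\ref{lem:f} give $\EE\|g-f\|_*^2\leq C\Lambda^{10}\eta^2\lambda^{20}$. By Markov's inequality, $\PP(g\notin\cU)$ has mean at most $\lambda^4$ over the noise, and the lemma follows. It remains to prove \eqref{eq:small}.

In cases (a)--(c), let $\|v\|_\cH\leq1$ and let $P$ be the Taylor polynomial of $v$ of degree $m$ at $0$, where $m\theta\geq66^2$. Apply \eqref{eq:growth} and Cauchy's estimate at radius $\sqrt{m\theta}$. Since $|z|\leq33$ on $\Omega'$,
\[
\sup_{\Omega'}|v-P|\leq2\sqrt\theta\,e^{2m}\big(33/\sqrt{m\theta}\big)^{m+1}\leq\big(C/\sqrt{m\theta}\big)^m .
\]
Hence, if $\ell=\sum w_n\delta_{z_n}$ on polynomials of degree at most $m$, then \eqref{eq:var} gives
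\begin{equation}\label{eq:weights}
\sigma(\ell)\leq\Big(1+\sum|w_n|\Big)\big(C/\sqrt{m\theta}\big)^m+\tau|w| .
\end{equation}

\emph{Case (a).} Take $m=7$. These polynomials form a space of dimension $36$, so almost surely interpolation at the $36$ sites is uniquely solvable. For the interpolation weights, $\sup_\ell\sum|w_n|$ is a finite random variable whose law does not depend on $\lambda$. It is therefore at most $\lambda^{-1/2}$ with probability tending to $1$. Then $\sigma(\ell)\leq C\lambda^{76.5}\leq\eta\lambda^{10}$.

\emph{Cases (b) and (c).} Take $m=\lceil33\Lambda/\log\Lambda\rceil$, so that $C^m=\lambda^{-o(1)}$ and $m^{-m/2}=\lambda^{16.5+o(1)}$. Divide $X$ into $(Am)^2=O(\Lambda^2/\log^2\Lambda)$ congruent squares. With probability tending to $1$ each contains a site. Select one from each. By \eqref{eq:MN} and Bernstein's growth inequality $\sup_{\Omega'}|P|\leq C^m\sup_X|P|$, the number $|\ell(P)|$ is at most $C^m$ times the maximum of $|P|$ over the selected sites. By Hahn--Banach there are weights on these sites with $\sum|w_n|\leq C^m$, and \eqref{eq:weights} settles case (b). In case (c), with probability tending to $1$ every square contains at least $N_0/(2A^2m^2)=\lambda^{-33+o(1)}$ sites. Averaging the weights over that many disjoint selections gives $|w|\leq\lambda^{16.5-o(1)}$, which settles case (c).

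\emph{Case (d).} Take $m=2r+2$ and $J=\lceil e^{6/(r^2\lambda)}\rceil$. Divide $X$ into $J^2$ congruent squares $Z$, and each $Z$ into $(Am)^2$ smaller ones. With probability tending to $1$ every small square contains a site. Let $\|v\|_\cH\leq1$ and let $v$ vanish at the sites. Since $m+1<\nu$, the $C^{m+1}$ norm of $v$ is bounded. Its Taylor polynomial of degree $m$ at the center of $Z$ is thus $O(J^{-m-1})$ at the sites in $Z$, and by \eqref{eq:MN} on all of $Z$. By scaling, $\partial^\alpha v=O(J^{|\alpha|-m-1})=O(J^{-r})$ on $Z$ for $|\alpha|\leq r+3$. Now use \eqref{eq:dual} and $J^{-r}\leq\eta e^{-1/(r\lambda)}$.
\end{proof}

\begin{lem}\label{lem:lower}
Let $N\leq M$ sites be placed arbitrarily, and let $B$ have property (ii) of Proposition~\ref{prop:dyn}. Then there is $z_0\in B$ with $|z_0|\leq0.26$ and $\sigma(z_0)\geq c\,e^{-1/(9\lambda)}$.
\end{lem}

\begin{proof}
In case (c) every evaluation functional has norm $1$. So at every point $z_0$, \eqref{eq:var} gives
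\[
\sigma(z_0)^2\geq\min_{t\geq0}\big\{(1-\sqrt N t)_+^2+\tau^2t^2\big\}=\frac{\tau^2}{N+\tau^2}\geq c\,e^{-1/(5\lambda)} .
\]
In the other cases put $d=1/(24(N+1))$, and note that $d\geq2\eta\lambda$. Some open subinterval of $[1/8,1/4]$ of length $3d$ contains the abscissa of no site. Applying (ii) to its middle third gives $z_0\in B$, with $|z_0|\leq0.26$, at distance at least $d$ from all sites.

In case (d), a bump function of height $1$ and radius $d$ centered at $z_0$ has norm at most $Cd^{-\nu}$. By \eqref{eq:dual}, $\sigma(z_0)\geq cd^\nu\geq c\,e^{-1/(9\lambda)}$.

In cases (a) and (b), let $e_n$ be the unit vector from $z_n$ towards $z_0$, and set
\[
v(z)=\sqrt\theta\,e^{-\rho/\theta}\prod_{n=1}^N\frac{e_n\cdot(z-z_n)}{\sqrt\theta}.
\]
This function vanishes at the sites, and $v(z_0)\geq e^{-1}(d/\sqrt\theta)^N$. Since $|z_n|\leq30$, the multiplication bound after \eqref{eq:basis} gives $\|v\|_\cH\leq(\sqrt N+30)^N$. As $N\leq1/\lambda$ and $\theta\leq\lambda^{-22}$, we get $\sigma(z_0)\geq e^{-1-CN\Lambda}\geq e^{-1-Cc_0/\lambda}$ with $C$ absolute. Choose $c_0=1/(9C)$.
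\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:dyn} every map in $\cU$ is bistable. Lemma~\ref{lem:f} therefore shows that $f$ is bistable, and Lemma~\ref{lem:upper} gives statement 1.

For statement 2, fix the data and a pair $(B_1,B_2)$. We claim that
\begin{equation}\label{eq:key}
\PP\big(g\in\cU\text{ and }(B_1,B_2)\text{ is a trapping pair for }g\big)\leq Ce^{-1/(72\lambda)} .
\end{equation}
If $(B_1,B_2)$ is a trapping pair for no map in $\cU$, there is nothing to prove. Otherwise fix one such map $h$. Take $u$ and $B$ from Proposition~\ref{prop:dyn}, and $z_0$ from Lemma~\ref{lem:lower}. None of these depends on $g$. On the event in \eqref{eq:key} we have $g(z_0)\in B$ and $|g(z_0)|\leq0.3$, so by (i)
\[
|g_2(z_0)-u(g_1(z_0))|<\omega .
\]
Given $g_1(z_0)$, the variable $g_2(z_0)$ is Gaussian with variance $\sigma(z_0)^2$. The probability is therefore at most $\omega/\sigma(z_0)\leq Ce^{-1/(72\lambda)}$, which proves \eqref{eq:key}. With Lemma~\ref{lem:upper} we obtain $\Cert(\cT)\leq\lambda^2+Ce^{-1/(72\lambda)}\leq\lambda$. The assertion about enclosures follows from \eqref{eq:cert}.

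Statement 3 is proved in Section~\ref{sec:G}.
\end{proof}

\begin{rem}
The proof gives two extensions of statement 2. First, combining enclosures helps little. By \eqref{eq:key}, the probability that $\sG(g)$ lies in at least one of $K$ enclosures certifying bistability is at most $\lambda^2+CKe^{-1/(72\lambda)}$.

Second, the initial random sample is unnecessary for enclosures that are correct and moderately thin. Take any $N\leq M$ sites. If $G$ certifies bistability, contains $\sG(f)$, and has fibers of diameter at most $0.1$, then $\PP(\sG(g)\subset G)\leq Ce^{-1/(72\lambda)}$. Indeed, take $h=f$ above and observe that $\sG(g)\subset G$ forces $|g(z_0)|\leq0.4$.
\end{rem}

\begin{rem}
Assumption {\bf A} of \cite{BGH} asks that $f$ be a realization of the GP. In cases (a)--(c), statements 1 and 2 also hold when $f$ is drawn from the prior conditioned on the event $E=\{\|f-F\|_*\leq\eta\lambda^7/2\}$ and the sites are independent of $f$. Only Lemma~\ref{lem:upper} needs a new argument.

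Under the unconditioned prior, $g-f$ is a centered Gaussian vector, and \eqref{eq:small} gives $\EE\|g-f\|_*^2\leq C\eta^2\lambda^{20}$. A centered Gaussian vector $Y$ has norm greater than $t$ with probability at most $4\exp(-t^2/(8\EE\|Y\|^2))$ \cite[Section 3.1]{LT}. So $\|g-f\|_*>\eta\lambda^7/2$ with probability at most $4e^{-c\lambda^{-6}}$.

Next, the centered ball of radius $\eta\lambda^7/4$ has prior probability at least $e^{-C\Lambda^3}$. To see this, require the $O(\Lambda^2)$ coefficients in \eqref{eq:basis} with $|\alpha|\leq\Lambda$ to have modulus at most $\lambda^{100}$; the remaining terms have expected norm smaller than every power of $\lambda$. Shifting this ball by the map \eqref{eq:f}, the Cameron--Martin formula and Lemma~\ref{lem:f} show that $E$ has probability at least $e^{-C\Lambda^{10}}$. Given $E$, the mean of $\PP(g\notin\cU)$ is therefore at most $4e^{C\Lambda^{10}-c\lambda^{-6}}\leq\lambda^4$.
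\end{rem}

\section{Dynamics of the Example}
\label{sec:dyn}

We now prove Proposition~\ref{prop:dyn}. Put $\eps=\eta\lambda^6$, so that $\eta^2\leq\eps$ and $\cU$ has radius $\lambda\eps$. Every $h\in\cU$ satisfies $\|h-F\|_{C^1(X)}\leq\eps$; in the analytic setting this follows from Cauchy's estimate. Fix $h\in\cU$.

\begin{lem}\label{lem:curve}
There is a real function $u$ with $\|u\|_{C^1[-8,8]}\leq\eps$ such that
\[
\big|h_2(x,u(x))-u\big(h_1(x,u(x))\big)\big|\leq\eps e^{-5/\lambda}\qquad\text{for }|x|\leq7 .
\]
\end{lem}

\begin{proof}
Write $h=(x+a,\,-y+b)$. In the norm $\|\cdot\|_*$ we have $a,b=O(\eta)$ and $b(\cdot,0)=O(\lambda\eps)$. Define
\[
(Tu)(x)=\tfrac12\big[b(x,u(x))+u(x)-u\big(x+a(x,u(x))\big)\big].
\]
The quantity to be bounded is $2|Tu-u|$. With $v=u-\bar u$ and $u^t=\bar u+tv$,
\begin{equation}\label{eq:T}
\begin{split}
2(Tu-T\bar u)={}&v\int_0^1\big[b_y(x,u^t)-\bar u'\big(x+a(x,u^t)\big)\,a_y(x,u^t)\big]\,dt\\
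&-a(x,u)\int_0^1v'\big(x+t\,a(x,u)\big)\,dt .
\end{split}
\end{equation}
Let $u_0=0$ and $u_{j+1}=Tu_j$, so that $u_1=b(\cdot,0)/2$.

In the analytic setting, consider $u_j$ on the complex disc $\Delta_j$ of radius $11-j\sqrt\eta$, for $j\leq n+1$ where $n=\lfloor\eta^{-1/2}\rfloor$. As long as the iterates are bounded by $1$, Cauchy's estimate in \eqref{eq:T} gives
\[
\sup_{\Delta_{j+1}}|u_{j+1}-u_j|\leq C\sqrt\eta\,\sup_{\Delta_j}|u_j-u_{j-1}| .
\]
By induction the left side is at most $2^{-j}\lambda\eps$, and all the iterates are bounded by $2\lambda\eps$. Since $n\geq\lambda^{-3}-1$ and $\Delta_{n+1}$ has radius at least $9$, we may take $u=u_n$.

In the smooth setting, use the intervals $I_j=\Delta_j\cap\R$. Each application of \eqref{eq:T} gains a factor $C\eta$ and loses one derivative. Thus $\|u_{j+1}-u_j\|_{C^{r+1-j}(I_{j+1})}\leq C\eta^j\lambda\eps$ for $0\leq j\leq r$. Since $\eta^r=e^{-5/\lambda}$, we may take $u=u_r$.
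\end{proof}

Let $\Phi(x,y)=(x,y-u(x))$ and $\tilde h=\Phi\circ h\circ\Phi^{-1}$. On $D=[-6,6]^2$ we have $\|\tilde h-F\|_{C^1}=O(\eps)$. Also $F_2(x,0)=0$ and $|\tilde h_2(x,0)|\leq\eps e^{-5/\lambda}$. Hence on $D$
\begin{equation}\label{eq:pointwise}
|\tilde h_1-F_1|\leq C\eps,\qquad|\tilde h_2-F_2|\leq C\eps\big(|y|+e^{-5/\lambda}\big).
\end{equation}
For $\kappa\in\{0,1\}$ define
\[
H_\kappa=\tfrac12\big((x+\kappa)^2+y^2\big)-\lambda\log|y|,
\]
with the value $+\infty$ on the axis. Note that $H_\kappa\geq(\frac12-\lambda)((x+\kappa)^2+y^2)$. If $|y|\geq e^{-5/\lambda}$, then \eqref{eq:pointwise} gives $\log|\tilde h_2|=\log|y|+\eta Q+O(\eps)$. Writing a dot for the derivative along $V$, we obtain
\begin{equation}\label{eq:H}
H_\kappa\circ\tilde h=H_\kappa+\eta\dot H_\kappa+O(\eps)\qquad\text{on }D\cap\{|y|\geq e^{-5/\lambda}\}.
\end{equation}
Direct computation gives
\begin{align}
\dot H_0&=-\lambda x^2/20+\psi\,\big(x^2y^2+(y^2-\lambda)^2\big),\label{eq:H0}\\
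\dot H_1&=\lambda\big[1-x(x+1)/20\big]+y^2\big[\psi\,(\rho+x)-1\big]+\psi\,(\lambda^2-2\lambda y^2).\label{eq:H1}
\end{align}
Set $S=\{H_0\leq1/4\}$ and $U=\{H_1<9/2\}$. On $S$ we have $\rho\leq0.6$, so $\psi\leq-1$ there. Since $H_1=H_0+x+1/2$, it also follows that $S\subset U$. Let $d(z)$ be the distance from $z$ to $\{(0,\pm\sqrt\lambda)\}$. Because $(y^2-\lambda)^2\geq\lambda(|y|-\sqrt\lambda)^2$, equations \eqref{eq:H} and \eqref{eq:H0} give
\begin{equation}\label{eq:descent}
H_0\circ\tilde h\leq H_0-\eta\lambda d^2/20+C\eps\qquad\text{on }S.
\end{equation}

\begin{lem}\label{lem:blocks}
We have $h(X)\subset\Int X$, and $\Phi^{-1}(S)$ and $X\setminus\Phi^{-1}(U)$ are disjoint nonempty attracting blocks for $h$.
\end{lem}

\begin{proof}
In $X$, if $|x|\geq20.5$ then $\operatorname{sgn}(x)V_1\leq-\lambda/40$, and if $|y|\geq20.5$ then $Q\leq-1$. Since $|h-F|=O(\eps)$, this gives $h(X)\subset\Int X$.

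Let $z\in S$. If $H_0(z)<1/5$, then $H_0(\tilde h(z))<1/4$ by \eqref{eq:descent}. Otherwise $d(z)\geq\sqrt\lambda/2$, because $H_0=O(\lambda\Lambda)$ where $d<\sqrt\lambda/2$. Then $H_0(\tilde h(z))<H_0(z)$ by \eqref{eq:descent}. Thus $\tilde h(S)\subset\Int S$.

For the second block, we first show that
\begin{equation}\label{eq:out}
\dot H_1\geq\lambda/4\qquad\text{where }4.5\leq H_1\leq4.6 .
\end{equation}
On this set $(x+1)^2+y^2\leq9.3$, so $|x+1|\leq3.05$ and the first bracket in \eqref{eq:H1} exceeds $1/3$. If $|y|\leq\lambda$, the other terms are $O(\lambda^2)$. If $|y|>\lambda$, then $(x+1)^2+y^2\geq9-2\lambda\Lambda$, so $1.9\leq|z|\leq4.05$. Hence $\psi>20$ and $\rho+x>1$. The second bracket then exceeds $19$, and the last two terms have positive sum. This proves \eqref{eq:out}.

It now suffices to show that $h$ maps no point of $X\setminus\Phi^{-1}(U)$ into the compact set $\Phi^{-1}\{H_1\leq9/2\}$. Such a point would have norm at most $4.2$, so its image $z$ under $\Phi$ would lie in $D$ and satisfy $H_1(\tilde h(z))\leq9/2\leq H_1(z)$. The first inequality gives $|\tilde h_2(z)|\geq e^{-4.5/\lambda}$, so $|y|\geq e^{-5/\lambda}$ by \eqref{eq:pointwise}. By \eqref{eq:H}, $H_1(z)\leq4.6$. Then \eqref{eq:H} and \eqref{eq:out} give $H_1(\tilde h(z))>H_1(z)$, a contradiction.
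\end{proof}

\begin{lem}\label{lem:sink}
All orbits of $\tilde h$ in $S$ converge to the same orbit of period two.
\end{lem}

\begin{proof}
Let $p=(0,\sqrt\lambda)$. Then $V(p)=0$, $\psi(p)\leq-20$, and
\[
DV(p)=\begin{pmatrix}\lambda\psi(p)-\lambda/20&-2\sqrt\lambda\\ \sqrt\lambda&2\lambda\psi(p)\end{pmatrix}.
\]
For the inner product $\langle v,v'\rangle=v_1v_1'+2v_2v_2'$ we get $\langle DV(p)v,v\rangle\leq-20\lambda\langle v,v\rangle$. Let $D_p$ be the closed ball of radius $\lambda^2$ about $p$ for this inner product. On $D_p$ we have $\tilde h^2=\mathrm{id}+2\eta V+O(\eps)$ in $C^1$, and $DV=DV(p)+O(\lambda^2)$. So $\tilde h^2$ has Lipschitz constant at most $1-\eta\lambda$ on $D_p$. It moves $p$ by $O(\eps)$, which is less than $\eta\lambda^3$. Hence it is a contraction of $D_p$ into itself.

By \eqref{eq:descent}, $H_0$ drops by a fixed positive amount at each step at which $d\geq\lambda^{9/4}$. Since $H_0\geq0$, every orbit in $S$ reaches a point with $d<\lambda^{9/4}$. That point or its image lies in $D_p$.
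\end{proof}

\begin{lem}\label{lem:area}
If $B\subset X$ is compact, has positive area, and $h(B)\subset B$, then $B$ meets $\{|z|<1/8\}$.
\end{lem}

\begin{proof}
We use a discrete form of Dulac's argument on $X'=\{z\in X\mid|z|\geq1/8\}$. Let $z_*=(20,0)$ and $W=x/|z|+\beta(x-20)^2$. On $X'$,
\[
\dot W=-\frac{y^2}{\rho^{3/2}}\Big(\rho-\lambda\big(x\psi+1-\tfrac x{20}\big)\Big)-\frac{\beta\lambda}{10}(x-20)^2+\beta\,O(y^2).
\]
For a small constant $\beta>0$ this gives $\dot W\leq-c\lambda|z-z_*|^2$. Also $\dv V(z_*)\geq19$, so $\dv V\geq2-C|z-z_*|^2$. Thus $\dv V-K\dot W\geq2$ on $X'$ for some positive $K=O(1/\lambda)$. Since $W\circ R=W$, it follows that
\[
\log|\det Dh|+K\,(W-W\circ h)\geq2\eta-O(\eps/\lambda)\geq\eta\qquad\text{on }X'.
\]
If $B\subset X'$, summing along orbits gives $|\det Dh^n|\geq\exp(n\eta-2K\max_{X'}|W|)$ on $B$. The map $h$ is injective, because $\|Dh-R\|<1$ on the convex set $X$. So the area of $h^n(B)\subset X$ tends to infinity, which is impossible.
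\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dyn}]
Bistability is Lemma~\ref{lem:blocks}. The members of a trapping pair are closed, disjoint and forward invariant. By Lemma~\ref{lem:sink}, one of them, $B$, misses $\Phi^{-1}(S)$.

Let $z\in B$ with $|z|\leq0.4$. Then $|\Phi(z)|\leq1/2$ and $H_0(\Phi(z))>1/4$, so $-\lambda\log|y-u(x)|>1/8$. This is (i). If in addition $|x|\leq1/4$, then $|y|\leq\omega+\eps\leq\lambda$. Hence $|z|\leq0.26$, $|h(z)|\leq0.3$, and
\[
h_1(z)-x=\eta\lambda(1-x/20)+O(\eta\lambda^2)\in[\eta\lambda/2,\,2\eta\lambda].
\]
By Lemma~\ref{lem:area}, $B$ contains a point of norm less than $1/8$. Its orbit stays in $B$, and its abscissa crosses $[1/8,1/4]$ in steps of at most $2\eta\lambda$. This is (ii).
\end{proof}

\section{Construction of a Matching Enclosure}
\label{sec:G}

We prove statement 3 of Theorem~\ref{thm:main} by building an enclosure that is exponentially thin only over the axis.

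\smallskip\noindent\emph{Step 1.} Suppose that $n=\lceil13/(\lambda\Lambda)\rceil$ distinct sites lie in $[-1,1]\times\{0\}$. Let $v$ vanish at them, with $\|v\|_\cH\leq1$. Divide $v(\cdot,0)$ by the monic polynomial with these $n$ zeros and apply the maximum principle on $|x|=\sqrt n$. By \eqref{eq:growth}, for complex $|x|\leq22$,
\[
|v(x,0)|\leq\sqrt\theta\,e^{2n}\Big(\frac{23}{\sqrt n-1}\Big)^n=e^{-(6.5+o(1))/\lambda}\leq e^{-6/\lambda}.
\]
Since $f_2(x,0)=0$, equations \eqref{eq:dual} and \eqref{eq:mse} and the mean value inequality give
\[
\EE\sup_{|x|\leq21}|g_2(x,0)|^2\leq C\Lambda^{10}e^{-12/\lambda}.
\]
Combine this with Lemma~\ref{lem:upper}. With posterior probability at least $1-\lambda$, we have $g\in\cU$ and $|g_2(x,0)|\leq\eps e^{-5/\lambda}$ for $|x|\leq21$. On this event $g(z)\in\Gamma(z)$ for all $z\in X$, where $\Gamma(z)$ is the rectangle centered at $F(z)$ with half-width $\eps$ and half-height $\eps(|y|+e^{-5/\lambda})$.

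\smallskip\noindent\emph{Step 2.} The proof of Lemma~\ref{lem:blocks} uses only the pointwise bounds \eqref{eq:pointwise} and $|h-F|=O(\eps)$. With $\Phi$ the identity, it therefore shows that $\Gamma(X)\subset\Int X$ and $\Gamma(B_i)\subset\Int B_i$ for $B_1=S$ and $B_2=X\setminus U$.

Take a uniform square grid on $X$. Let $\cF(\xi)$ consist of the squares that meet the smallest axis-parallel rectangle containing $\Gamma(|\xi|)$, and let $\cA_i$ consist of the squares that meet $B_i$. Since $\Gamma$ is uniformly continuous, a fine enough grid gives $|\cF(\cA_i)|\subset B_i$ and $|\cA_1|\cap|\cA_2|=\emptyset$. The fiber over $z$ of the resulting set $G$ is a union of rectangles containing $F(z)$, so it is contractible. Thus $G$ is an enclosure that certifies bistability, and by Step 1, $\PP(\sG(g)\subset G)\geq1-\lambda$. \qed

\section{Concluding Remarks}

Theorem~\ref{thm:main} is consistent with the convergence theorem of \cite{BGH}, since for each $\lambda$ enclosures eventually succeed. It shows that the extra data they need cannot be saved by finer grids, by an optimal {\bf Step 3}, or by better placement of the further sites. It can be saved by a confidence region that retains the regularity of the sample paths, such as $\cU$, together with attracting blocks that depend on the path. We have done this for one family and do not have a general algorithm.

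The result has three limitations. It is asymptotic in $\lambda$, with constants far too large for numerical use. The kernel parameters are prescribed, whereas \cite{BGH} estimates them by maximum likelihood. For Mat\'ern kernels we obtain a gap only for very large $\nu$.

Our example needs one direction for the drift and another for the period doubling. We do not know whether a comparable gap can occur for interval maps.

\end{document}
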